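# The Dimension of the Limit Set of Social Power in Social Networks with Dynamic Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot-Friedkin model with dynamic topology, a social network forgets its initial social power, but its later social power depends on the order in which issues are discussed. This paper asks how large the set of long-run outcomes can be when only that order is free. We consider $n\ge3$ individuals and $P\ge2$ topologies, each strongly connected and not a star. First, we show that under arbitrary switching the asymptotic contraction factors of the dynamics sum to at most one. Second, we show that the set of long-run outcomes has upper box dimension less than an explicit number $D(P)\sim\log P/\log\log P$, however many individuals there are. The bound is sharp: over all such families of topologies, the supremum of the Hausdorff dimension is $\min\{D(P),n-1\}$. Last, for $1\le k\le n-1$, we show that some such family lets the order of issues steer the social powers of $k$ individuals arbitrarily close to every point of an open set if and only if $P>k^k$.

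## I. Introduction

Opinion dynamics describes how the members of a group revise their views in response to one another. In the French-DeGroot model [2], [3], repeated averaging leads to a consensus, and an individual's *social power* is the weight of its initial opinion in that consensus. The DeGroot-Friedkin model [4] follows a group through a sequence of issues. After each discussion, every individual adopts the social power it has just exercised as its self-weight for the next one.

Trust depends on the subject, so the topology may change from issue to issue. This situation was simulated in [5], and periodic changes were studied in [6]. Ye, Liu, Anderson, Yu and Başar [1] treated arbitrary switching among finitely many strongly connected, non-star topologies. They proved that the initial social power is forgotten exponentially fast, and they bounded each individual's limiting social power from above. Chen, Duan, Friedkin and Bullo [7] studied a switching model in which social power approaches a ball around an equilibrium of the original model.

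These results confine the limiting behaviour to a region, but do not say how much of that region is used. Consider a committee whose business falls into $P$ kinds, each with its own topology. The chair cannot alter who trusts whom, but does set the agenda. *How many degrees of freedom in the distribution of social power does the agenda give the chair?*

Contraction alone puts no limit on the answer, since in every dimension there are two contractions whose attractor has interior points [8]. We show that reflected self-appraisal imposes a severe limit which does not depend on the size of the group, and we determine it exactly. To our knowledge, the question has not been considered before.

### A. Contributions of This Paper

For $d=k+t\ge1$, with $k$ an integer and $0\le t<1$, define

$$g(d)=d^d/t^t\qquad(0^0=1).\tag{1}$$

This function is continuous and strictly increasing from $g(1)=1$ to infinity. Let $D$ be its inverse, so that $D(k^k)=k$ and $D(P)\sim\log P/\log\log P$. Let $\Lambda$ be the set of accumulation points of social power over all agendas. For $n\ge3$ individuals and $P\ge2$ strongly connected, non-star topologies, we prove the following.

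1. Along any agenda, the asymptotic contraction factors sum to at most one, and each change of centralities causes a definite loss (Theorem 1).
2. The upper box dimension of $\Lambda$ is less than $D(P)$ (Theorem 2).
3. For $1\le k\le n-1$, the projection of $\Lambda$ onto $k$ individuals has interior points for some choice of topologies exactly when $P>k^k$ (Theorem 3).
4. The supremum of the Hausdorff dimension of $\Lambda$ over all choices of topologies is $\min\{D(P),n-1\}$ (Theorem 4).

The starting point is an observation in the proof of [1, Theorem 3]: the transformed Jacobian has nonnegative eigenvalues and trace one. As [1, Remark 3] explains, the eigenvalues of single Jacobians do not control their products, and that paper turns to a norm bound instead. Our main step is a nuclear norm inequality which carries the trace identity over to products, as an inequality.

Several techniques are borrowed. Weighted variances along absolute probability sequences are standard for products of stochastic matrices [9]. The passage from singular values to dimension follows [10]–[13]. Random translations in lower bounds come from Falconer [11], and for $P\le4$ we use a theorem of Shmerkin [14]. The nonlinear lower bounds of [13] are verified for triangular and conformal systems and their products, so we give a direct argument. Theorem 3 uses the covering mechanism of blenders [15], [16], and a dilation argument of the kind found in [17], [18].

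### B. Structure of the Rest of the Paper

Section II recalls the model and defines the limit set. Section III proves the sum rule and the upper bound on the dimension. Section IV constructs topologies which show that the bound is sharp. Section V gives numerical values, and Section VI concludes.

## II. Background and Problem Statement

Throughout, $n\ge3$. We write $\mathbf 1$ for the vector of ones, $\Delta_n$ for the probability simplex, and $\operatorname{int}(\Delta_n)$ for its strictly positive vectors. Put

$$\mathcal T=\{\xi\in\mathbb R^n:\mathbf 1^\top\xi=0\},\qquad K=\mathbf 1\mathbf 1^\top-I.$$

Products, quotients and square roots of vectors are entrywise. The singular values of a linear map between Euclidean spaces are $\sigma_1\ge\sigma_2\ge\cdots$. The spectral, nuclear and Frobenius norms are $\|M\|=\sigma_1$, $\|M\|_*=\sum_i\sigma_i$ and $\|M\|_F$. Hausdorff and upper box dimension are denoted by $\dim_H$ and $\overline{\dim}_B$, and $\dim_H\le\overline{\dim}_B$. The letter $c$ denotes positive constants which may change from line to line.

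We use two standard inequalities [19, Ch. 3]. The first is $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$. The second combines Horn's product inequality with Hölder's inequality:

$$\sum_i\sigma_i(L_N\cdots L_1)^{1/N}\le\sum_i\prod_{s=1}^N\sigma_i(L_s)^{1/N}\le\prod_{s=1}^N\|L_s\|_*^{1/N}.\tag{2}$$

### A. The DeGroot-Friedkin Model with Dynamic Topology

The topologies are given by relative interaction matrices $C_1,\dots,C_P\in\mathbb R^{n\times n}$. A graph is a *star* if one node is an endpoint of every edge. The following assumption, which is that of [1, Theorem 4], is in force throughout.

**Assumption 1.** Each $C_p$ is row-stochastic and irreducible, has zero diagonal, and has a graph which is not a star.

We call such matrices, and such families, *admissible*. An *agenda* is a sequence $p(0),p(1),\dots$ in $\{1,\dots,P\}$. On issue $s$, opinions are averaged with the matrix

$$W(s)=\operatorname{diag}(x(s))+\operatorname{diag}(\mathbf 1-x(s))\,C_{p(s)},$$

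and the new social power vector $x(s+1)$ is the stationary distribution of $W(s)$. Let $\gamma_p$, the *centrality vector*, be the stationary distribution of $C_p$. Then [1], [4]

$$x(s+1)=F_{p(s)}(x(s)),\qquad F_{p,i}(x)=\frac{\gamma_{p,i}/(1-x_i)}{\sum_j\gamma_{p,j}/(1-x_j)}.\tag{3}$$

Initial conditions are taken in $[0,1)^n\setminus\{0\}$.

**Fact 1.** The centrality vectors of admissible matrices are exactly the $\gamma\in\operatorname{int}(\Delta_n)$ with $\max_i\gamma_i<1/2$.

*Proof.* Necessity is in [4]; see [1, Fact 1]. Conversely, choose $\eta>0$ so small that the numbers $\gamma_i-\eta$ are positive and less than half their sum. Form a circle from arcs of these lengths. Let $m_{ij}$ be the length of the part of arc $i$ which is antipodal to arc $j$. The array $m_{ij}$ is symmetric, has zero diagonal, and has row sums $\gamma_i-\eta$. The off-diagonal entries $(m_{ij}+\eta/(n-1))/\gamma_i$ therefore define an admissible matrix with stationary distribution $\gamma$. ∎

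For a word $w=w_1\cdots w_N$ in $\{1,\dots,P\}$, write $F_w=F_{w_1}\circ\cdots\circ F_{w_N}$, so that the most recent issue comes first. Let $J_w(x):\mathcal T\to\mathcal T$ be the Jacobian of $F_w$ at $x\in\operatorname{int}(\Delta_n)$. Define the invertible row-stochastic matrix

$$R(x)=\operatorname{diag}(\mathbf 1-x)^{-1}K\operatorname{diag}(x).$$

Let $x'=F_p(x)$ and $\xi'=J_p(x)\xi$. Logarithmic differentiation of (3) shows that $\xi_i'/x_i'-\xi_i/(1-x_i)$ does not depend on $i$. Since $K\xi=-\xi$ on $\mathcal T$, we obtain

$$\xi'/x'=-R(x)(\xi/x)\quad\text{in }V=\mathbb R^n/\mathbb R\mathbf 1.\tag{4}$$

The map $\xi\mapsto\xi/x$ is an isomorphism from $\mathcal T$ to $V$. In particular, $J_p(x)$ is invertible.

### B. The Limit Set

**Definition 1.** The *limit set* $\Lambda$ consists of all accumulation points of trajectories of (3), over all agendas and initial conditions.

The next lemma is the forgetting theorem of [1] in the language of iterated function systems [20]. We include a proof to fix the uniform estimates needed later.

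**Lemma 1.** *There are a compact convex set $\Omega\subset\operatorname{int}(\Delta_n)$, invariant under every $F_p$, and $\varrho<1$, such that $\|J_w(x)\|\le c\varrho^N$ for all $x\in\Omega$ and all words of length $N$. For any initial condition $x$,*

$$\Lambda=\Big\{\lim_{N\to\infty}F_{w_1\cdots w_N}(x):w\in\{1,\dots,P\}^{\mathbb N}\Big\}.\tag{5}$$

*The set $\Lambda$ is compact, lies in $\Omega$, and satisfies $\Lambda=\bigcup_pF_p(\Lambda)$.*

*Proof.* Let $\beta=\max_{p,i}\gamma_{p,i}/(1-\gamma_{p,i})<1$ and $\gamma_{\min}=\min_{p,i}\gamma_{p,i}$. For small $r\in(0,1-\beta]$, put

$$\Omega_r=\{x\in\Delta_n:r\gamma_{\min}\le x_i\le1-r\ \text{ for all }i\}.$$

On $\Omega_r$ we have $F_{p,i}\ge r\gamma_{\min}$ and $F_{p,i}/(1-F_{p,i})\le\beta/r\le(1-r)/r$. Hence $\Omega_r$ is invariant. Any given initial condition enters $\Omega_r$ in one step if $r$ is small enough.

Because $n\ge3$, any two rows of $R(x)$, $x\in\Omega_r$, have entries at least $r\gamma_{\min}$ in a common column. Thus $R(x)$ contracts the norm $\max_iu_i-\min_iu_i$ on $V$ by the factor $\varrho=1-r\gamma_{\min}$. By (4), $\|J_w\|\le c\varrho^N$ on $\Omega_r$. By convexity, $F_w(\Omega_r)$ has diameter at most $c\varrho^N$.

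The limits in (5) therefore exist, do not depend on $x$, and are continuous in $w$. They form a compact subset of $\Omega_r$ which is the union of its images under the $F_p$. Whenever the last $N$ issues spell $w_1\cdots w_N$, the state is within $c\varrho^N$ of the limit coded by $w$. So every trajectory approaches this set, and an agenda containing every finite word accumulates at all of its points. This proves (5). Take $\Omega=\Omega_r$ for one small $r$. ∎

Thus $\Lambda$ is the set of distributions which the chair can bring about, to arbitrary precision, on arbitrarily late issues. It is also, almost surely, the set of accumulation points under the uniformly random switching simulated in [1].

**Objective 1.** To determine, for given $n$ and $P$, how large the dimension of $\Lambda$ can be, and when its coordinate projections can have interior points.

### C. Two Results from Dimension Theory

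The *mass distribution principle* [21, Ch. 4] states that a set has Hausdorff dimension at least $d$ if it carries a probability measure giving mass at most $cr^d$ to all sets of small diameter $r$. We also need the following special case of Shmerkin's theorem on $L^q$ dimensions, with $q=2$.

**Fact 2** ([14]). Let $1/P<\lambda<1$ and $h_1,\dots,h_P\in\mathbb R$. Suppose that, for some $\delta>0$ and all $N$, the sums $\sum_{i\le N}\lambda^{i-1}h_{w_i}$ belonging to distinct words of length $N$ differ by at least $\delta^N$. Let $Y,Y'$ be independent copies of $\sum_{i\ge1}\lambda^{i-1}h_{w_i}$, with independent uniform letters. Then $\Pr(|Y-Y'|\le r)\le r^{1-o(1)}$ as $r\to0$.

## III. A Sum Rule for Arbitrary Switching

In this section we bound all singular values of $J_w$ together, and then convert that bound into a bound on the dimension.

### A. Fundamental Matrix Inequality

**Lemma 2.** *Let $A,B$ be positive diagonal matrices and $M=A^{1/2}KB^{1/2}$. Then $\|M\|_*\le2\|M\|$. Equality implies that $A$ is a multiple of $B$.*

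*Proof.* Replacing $(A,B)$ by $(\tau A,\tau^{-1}B)$, $\tau>0$, does not change $M$. For the rescaled pair, let $Q=(A+B)/2=\operatorname{diag}(q)$, and let $\rho>0$ be the unique root of $\sum_iq_i/(\rho+q_i)=1$. Put

$$y_i=\frac1{\rho+q_i},\qquad e=Qy,\qquad\delta=\tfrac12(A-B)y,\qquad S=y^\top Qy.$$

The number $\mathbf 1^\top\delta$ is continuous in $\tau$, negative for small $\tau$, and positive for large $\tau$. Fix $\tau$ at which it vanishes. Then $K\delta=-\delta$. Also $\mathbf 1^\top e=1$, so $Ke=\mathbf 1-e=\rho y$. Since $(y^\top Ay)(y^\top By)\le S^2$, we have

$$\rho S+\|\delta\|^2=(e+\delta)^\top K(e-\delta)=(A^{1/2}y)^\top M(B^{1/2}y)\le\|M\|S.\tag{6}$$

Next consider $Z=Q^{1/2}KQ^{1/2}$. It is congruent to $K$, so it has one positive and $n-1$ negative eigenvalues. The unit vector $f=Q^{1/2}y/\sqrt S$ satisfies $Zf=\rho f$. Hence $|Z|=(Z^2)^{1/2}$ equals $2\rho ff^\top-Z$. As $Z$ has zero diagonal, $|Z|_{ii}=2\rho q_iy_i^2/S$.

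Write $Z=|Z|^{1/2}O|Z|^{1/2}$ with $O$ orthogonal. Then $M=M_1OM_2^\top$, where

$$M_1=A^{1/2}Q^{-1/2}|Z|^{1/2},\qquad M_2=B^{1/2}Q^{-1/2}|Z|^{1/2}.$$

It follows that

$$\|M\|_*\le\|M_1\|_F\|M_2\|_F=\frac{2\rho}{S}\sqrt{(y^\top Ay)(y^\top By)}\le2\rho.$$

Together with (6), this gives $\|M\|_*\le2\|M\|-2\|\delta\|^2/S$. Equality in the lemma forces $\delta=0$, that is, $A=B$ after rescaling. ∎

For $\pi\in\operatorname{int}(\Delta_n)$, let $V_\pi$ be $V$ with the Euclidean norm given by $\|u\|_\pi^2=\sum_i\pi_i(u_i-\pi^\top u)^2$.

**Lemma 3.** *Let $x,\pi'\in\operatorname{int}(\Delta_n)$ and $\pi=R(x)^\top\pi'$. The nuclear norm $\nu(x,\pi')$ of $R(x):V_\pi\to V_{\pi'}$ is at most $1$. Equality implies $\pi=\pi'\propto x(\mathbf 1-x)$.*

*Proof.* The matrix $M=\operatorname{diag}(\pi')^{1/2}R(x)\operatorname{diag}(\pi)^{-1/2}$ has the form in Lemma 2, with

$$A_{ii}=\pi_i'/(1-x_i)^2,\qquad B_{ii}=x_i^2/\pi_i.$$

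Jensen's inequality gives $\sum_i\pi_i'(R(x)u)_i^2\le\sum_j\pi_ju_j^2$, so $\|M\|\le1$. Moreover, $M\sqrt\pi=\sqrt{\pi'}$ and $M^\top\sqrt{\pi'}=\sqrt\pi$. The part of $M$ acting between the orthogonal complements of these two vectors represents $R(x):V_\pi\to V_{\pi'}$. Hence $\nu=\|M\|_*-1\le1$.

If equality holds, then $A\propto B$ and $M$ is symmetric. Both $\sqrt\pi$ and $\sqrt{\pi'}$ are then positive unit eigenvectors of $M^2$, which has positive entries because $n\ge3$. Perron's theorem gives $\pi=\pi'$. Now $A\propto B$ reads $\pi\propto x(\mathbf 1-x)$. ∎

### B. The Sum Rule

Let $\ell(w)$ be the number of indices $i$ with $\gamma_{w_i}\ne\gamma_{w_{i+1}}$.

**Theorem 1** (Sum rule). *For every admissible family there are $\kappa>0$ and $\theta\in(0,1)$ such that, for all $x\in\Omega$ and all words $w$ of length $N\ge1$,*

$$\Big(\sum_{i=1}^{n-1}\sigma_i(J_w(x))^{1/N}\Big)^N\le\kappa\,\theta^{\ell(w)}.\tag{7}$$

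*Proof.* Let $x(0)=x,\dots,x(N)$ be the trajectory with $p(s)=w_{N-s}$. Define weights backwards in time by

$$\pi(N)=\mathbf 1/n,\qquad\pi(s)=R(x(s))^\top\pi(s+1).$$

Let $a>0$ be the least entry of any vector in $\Omega$. The off-diagonal entries of $R(x(s))$ lie in $[a,1-a]$. By backward induction, every $\pi(s)$ lies in the compact set $\{\pi\in\Delta_n:a^2\le\pi_i\le1-a\}$.

Consequently, the isomorphisms $\xi\mapsto\xi/x(s)$ from $\mathcal T$ to $V_{\pi(s)}$, and their inverses, are uniformly bounded. Put $\nu_s=\nu(x(s),\pi(s+1))\le1$. By (2) and (4), the left side of (7) is at most $c\prod_{s=0}^{N-1}\nu_s$.

Suppose that $\nu_s=\nu_{s+1}=\nu_{s+2}=1$. By Lemma 3, the vectors $\pi(s),\dots,\pi(s+3)$ have a common value $\pi$, and each of $x(s),x(s+1),x(s+2)$ satisfies $x(\mathbf 1-x)\propto\pi$. Each is therefore a fixed point of (3) with centrality vector $\pi$. This vector is the stationary distribution of the admissible matrix $R(x(s))$, so Lemma 1 with $P=1$ shows that the three states coincide. Since $\gamma_{p(s)}\propto x(s+1)(\mathbf 1-x(s))$ for every $s$, we conclude that $\gamma_{p(s)}=\gamma_{p(s+1)}$.

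For fixed $p(s)$ and $p(s+1)$, the product $\nu_s\nu_{s+1}\nu_{s+2}$ is a continuous function of $(x(s),\pi(s+3))$ on a compact set. Hence there is $\theta\in(0,1)$ such that this product is at most $\theta^3$ whenever $\gamma_{p(s)}\ne\gamma_{p(s+1)}$. At least $\ell(w)-1$ indices $s\le N-3$ are of this kind, and each $\nu_s$ occurs in at most three such products. Thus $\prod_s\nu_s\le\theta^{\ell(w)-1}$. ∎

**Remark 1.** For a constant agenda, at the equilibrium, the numbers $\sigma_i^{1/N}$ tend to the eigenvalues of the Jacobian. These sum to one by the trace identity of [1]. Theorem 1 shows that no agenda exceeds this value asymptotically. An agenda which changes the centralities with positive frequency stays strictly below it.

### C. Upper Bound on the Dimension

**Theorem 2.** *For every $n\ge3$ and every admissible family of $P\ge2$ matrices,*

$$\overline{\dim}_B\Lambda<D(P).$$

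*Proof.* If all $\gamma_p$ coincide, $\Lambda$ is a point. Otherwise, put $P'=P-1+\theta\in(1,P)$. It suffices to show that $\overline{\dim}_B\Lambda\le d$ for every $d=k+t>D(P')$, and we may assume $d<n-1$.

*Part 1: Volumes.* For nonnegative numbers $a_i$, the weighted arithmetic-geometric mean inequality gives

$$a_1\cdots a_k\,a_{k+1}^t\le(a_1+\dots+a_{k+1})^d/g(d).$$

Take $a_i=\sigma_i^{1/N}$, where $\sigma_i=\sigma_i(J_w(x))$ and $x\in\Omega$. Theorem 1 yields

$$\sigma_1\cdots\sigma_k\sigma_{k+1}^t\le\Phi_w:=\kappa^d\theta^{\ell(w)}g(d)^{-N}.\tag{8}$$

For each letter there is another letter with a different centrality vector. Summing over words of length $N$ therefore gives $\sum_w\theta^{\ell(w)}\le P(P')^{N-1}$. As $g(d)>P'$, the sum $\sum_w\Phi_w$ decays exponentially in $N$.

*Part 2: Coverings.* Let $\mathcal N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ which cover $\Lambda$. For integers $q$, put

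$$\Lambda_{w,q}=\{x\in\Lambda:2^{-q-1}<\sigma_{k+1}(J_w(x))\le2^{-q}\}.$$

By Lemma 1 and the uniform invertibility of the $J_p$ on $\Omega$, there is $c_1$ such that, for large $N$, only the values $1\le q\le c_1N$ occur. The sets $F_w(\Lambda_{w,q})$ cover $\Lambda$.

Fix such an $N$. Let $S\subset\Lambda_{w,q}$ have diameter at most $2^q\varepsilon$, and let $x\in S$. By Taylor's theorem, for $\varepsilon\le\varepsilon_0(N)$ the set $F_w(S)$ lies within $\varepsilon$ of an ellipsoid with semiaxes $2^q\sigma_i\varepsilon$. The first $k$ semiaxes exceed $\varepsilon/2$, and the others are at most $\varepsilon$. So $F_w(S)$ is covered by at most

$$c\prod_{i\le k}(2^q\sigma_i)\le2c\,2^{qd}\Phi_w$$

sets of diameter at most $\varepsilon$, where $c$ depends only on $n$. Here we used (8) and $(2^q\sigma_{k+1})^t\ge1/2$.

Writing $m(\varepsilon)=\varepsilon^d\mathcal N(\varepsilon)$, we obtain

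$$m(\varepsilon)\le\Big(2c\,c_1N\sum_w\Phi_w\Big)\max_{1\le q\le c_1N}m(2^q\varepsilon),\qquad\varepsilon\le\varepsilon_0(N).$$

Choose $N$ so that the bracket is at most one. By induction on $j$, the sequence $m(2^{-j})$ is bounded. Hence $\overline{\dim}_B\Lambda\le d$. ∎

**Remark 2** (Few measurements suffice). Almost every linear map into $\mathbb R^m$ is injective on a compact set of upper box dimension less than $m/2$ [22]. Thus $\lceil2D(P)\rceil$ generic weighted sums determine a point of $\Lambda$. With at most four topologies, four such numbers determine the limiting social power of every individual, however large the group.

## IV. Sharpness of the Bound

We now construct families with large limit sets. Their centrality vectors are nearly equal, so that after magnification the dynamics is nearly affine.

### A. An Affine Approximation

Let $d=k+t>1$ as in (1), with $n\ge\lceil d\rceil+1$, and put

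$$\lambda=1/d,\qquad\mu=t/d.$$

Let $x^0\in\Delta_n$ have its first $k+1$ entries equal to $1/(d+1)$. If $t>0$, let its next entry be $t/(d+1)$. All other entries are zero. Define on $\mathcal T$ the linear map

$$L=\big(\operatorname{diag}(x^0)-x^0x^{0\top}\big)\operatorname{diag}(\mathbf 1-x^0)^{-1}.$$

Let $E_1\subset\mathcal T$ be the $k$-dimensional space of vectors supported on the first $k+1$ coordinates. Let $E_2$ be spanned by $(1,\dots,1,-(k+1),0,\dots,0)^\top$, with $k+1$ ones, if $t>0$, and let $E_2=\{0\}$ otherwise. Substitution shows that $L=\lambda I$ on $E_1$ and $L=\mu I$ on $E_2$.

The range of $L$ lies in $E_1\oplus E_2$, the space of vectors in $\mathcal T$ supported where $x^0$ is. Hence $\mathcal T=E_1\oplus E_2\oplus E_3$ with $E_3=\ker L$. In this section we use the norm

$$|z|=|z^{(1)}|+|z^{(2)}|+|z^{(3)}|,$$

the sum of the Euclidean norms of the three components.

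**Lemma 4.** *Let $b_1,\dots,b_P\in E_1\oplus E_2$. Let $\mathcal B\subset\mathcal T$ be the closed ball about $0$ of any radius $r_0>\max_p|b_p|/(1-\lambda)$. For all small $\varepsilon>0$ there is an admissible family such that the maps*

$$f_p^\varepsilon(z)=\varepsilon^{-1}\big(F_p(x^0+\varepsilon z)-x^0\big)$$

*are contractions of $\mathcal B$ into itself, with attractor $\Lambda^\varepsilon=\varepsilon^{-1}(\Lambda-x^0)$. As $\varepsilon\to0$, they converge in $C^1(\mathcal B)$ to $f_p(z)=Lz+b_p$.*

*Proof.* The vector $y_p=x^0+\varepsilon b_p+\varepsilon^2(\mathbf 1/n-x^0)$ lies in $\operatorname{int}(\Delta_n)$ for small $\varepsilon$. Take $\gamma_p\propto y_p(\mathbf 1-x^0)$, so that $F_p(x^0)=y_p$. As $\varepsilon\to0$, $\gamma_p$ tends to the probability vector $\gamma^0\propto x^0(\mathbf 1-x^0)$, whose entries are among

$$\frac d{(k+1)(d+t)},\qquad\frac t{d+t},\qquad0.$$

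These are all less than $1/2$, so Fact 1 provides admissible matrices.

Formula (3) is smooth in $(\gamma,x)$ near $(\gamma^0,x^0)$, including at points just outside the simplex. Its derivative in $x$ at that point is $L$. Since $f_p^\varepsilon(0)\to b_p$, the $C^1$ convergence follows. Each $f_p$ is a $\lambda$-contraction of $\mathcal B$ into its interior, so $f_p^\varepsilon$ is a contraction of $\mathcal B$ for small $\varepsilon$. The attractor is identified by (5) with $x=x^0$. ∎

### B. Steering the Social Powers of $k$ Individuals

A $k$-dimensional cube is tiled by $k^k$ copies of ratio $1/k$, but a tiling need not survive perturbation. We first show that one further copy produces a covering which does.

**Lemma 5.** *For every $k\ge2$ there are $k^k+1$ maps $\phi_p(h)=h/k+b_p$ on $\mathbb R^k$, a closed ball $\mathcal B_1$, and a finite set $\mathcal W$ of nonempty words such that*

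$$\mathcal B_1\subset\bigcup_{w\in\mathcal W}\phi_w(\operatorname{int}\mathcal B_1).\tag{9}$$

*Proof. Part 1: Dilations.* Let $O$ be a nonempty open subset of $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. We claim that there is an integer $N(O)$ with the following property. For each finite $Q\subset\mathbb Z$ with $|Q|\ge N(O)$, there is a nonempty open set of $\vartheta\in\mathbb T^k$ such that $\{y-q\vartheta:q\in Q\}$ meets $O$ for every $y\in\mathbb T^k$.

Take a smooth $\psi\ge0$ supported in $O$ with integral one. Its Fourier series gives

$$\frac1{|Q|}\sum_{q\in Q}\psi(y-q\vartheta)\ge1-\sum_{j\in\mathbb Z^k\setminus\{0\}}|\hat\psi(j)|\,\Big|\frac1{|Q|}\sum_{q\in Q}e^{2\pi\mathrm i\,q\,j\cdot\vartheta}\Big|.$$

The subtracted sum is continuous in $\vartheta$ and independent of $y$. By orthogonality and the Cauchy-Schwarz inequality, its mean over $\vartheta$ is at most $|Q|^{-1/2}\sum_j|\hat\psi(j)|$. This is less than one for large $|Q|$, which proves the claim.

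*Part 2: The maps.* Choose $v\in(0,1)^k$ whose orbit $\{k^lv:l\ge0\}$ is dense in $\mathbb T^k$. For instance, let its base-$k$ expansion contain every finite block of digit vectors. The inverses of the $\phi_p$ will be the $k^k$ *standard moves* $h\mapsto kh-j$, $j\in\{0,\dots,k-1\}^k$, and the *extra move* $h\mapsto kh-v$.

A *path* is a finite sequence of moves which stays in $[0,1)^k$. A standard move is always available. The extra move is available on the open set $O_*=\{h\in(0,1)^k:kh-v\in(0,1)^k\}$, which contains its fixed point $v/(k-1)$. Let $\mathcal B_1$ be a closed ball about this point, so small that it stays in $O_*$ during $N(O_*)$ consecutive extra moves.

Fix $h\in\mathcal B_1$, and label the paths from $h$ by integers. The empty path has label $0$. A standard move changes the label $q$ to $kq$, and the extra move changes it to $kq+1$. A path of length $T$ and label $q$ ends at $k^Th-qv$ modulo $\mathbb Z^k$.

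Let $Q_T$ be the set of labels of paths of length $T$. Then $kQ_T\subset Q_{T+1}$, and the inclusion is strict if some path of length $T$ ends in $O_*$. By the choice of $\mathcal B_1$, the size $|Q_T|$ reaches $N(O_*)$.

Suppose that $|Q_T|\ge N(O)$ for some nonempty open $O\subset(0,1)^k$. Choose $l$ such that $\vartheta=k^lv$ lies in the open set given by Part 1 for $Q_T$. Extend all paths by $l$ standard moves. They end at the points $k^{T+l}h-q\vartheta$, $q\in Q_T$, so one of them ends in $O$.

Applying this repeatedly with $O=O_*$ shows that $|Q_T|\to\infty$. Applying it then with $O=\operatorname{int}\mathcal B_1$ gives a nonempty word $w$ with $h\in\phi_w(\operatorname{int}\mathcal B_1)$. Compactness of $\mathcal B_1$ yields (9). ∎

Write $\operatorname{pr}_k(x)=(x_1,\dots,x_k)$. By relabelling, the next result applies to any $k$ individuals.

**Theorem 3.** *Let $n\ge3$, $P\ge2$ and $1\le k\le n-1$.*

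*(i) If $P\le k^k$, then $\operatorname{pr}_k\Lambda$ has Lebesgue measure zero for every admissible family.*

*(ii) If $P>k^k$, then $\operatorname{pr}_k\Lambda$ has nonempty interior for some admissible family.*

*Proof.* In case (i), Theorem 2 gives $\overline{\dim}_B\Lambda<D(k^k)=k$, and the claim follows.

For (ii), we may assume $P=k^k+1$, since further matrices only enlarge $\Lambda$. If $k\ge2$, take $d=k$ and the maps of Lemma 5. If $k=1$, take $d=3/2$, the maps $\phi_p(h)=\frac23h\pm1$, and $\mathcal B_1=[-2,2]$. In both cases (9) holds for maps $\phi_p(h)=\lambda h+b_p$ on $E_1\cong\mathbb R^k$. By compactness, there is $\delta>0$ such that each $h\in\mathcal B_1$ has a word $w\in\mathcal W$ for which the ball of radius $2\delta$ about $\phi_w^{-1}(h)$ lies in $\mathcal B_1$.

Let $E'=E_2\oplus E_3$. The map $\operatorname{pr}_k$ is an isomorphism on $E_1$. Its fibres in $\mathcal T$ are therefore graphs of affine maps $E'\to E_1$, with a common Lipschitz constant $\beta\ge1$. Let $\mathcal B'\subset E'$ be the closed ball about $0$ of radius $\delta/\beta$. A *leaf* is a set $\{\zeta(u)+u:u\in\mathcal B'\}$, where $\zeta:\mathcal B'\to E_1$ is $\beta$-Lipschitz and $\zeta(0)\in\mathcal B_1$. Apply Lemma 4 with $\mathcal B\supset\mathcal B_1+\mathcal B'$.

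We claim that, for small $\varepsilon$, every leaf contains the image under some $f_w^\varepsilon$, $w\in\mathcal W$, of a leaf lying in $\mathcal B_1+\mathcal B'$. Given $\zeta$, choose $w$ for the point $\zeta(0)$ as above, and let $j$ be its length. For $h\in\mathcal B_1$ and $u\in\mathcal B'$, write

$$f_w^\varepsilon(h+u)=\big(\phi_w(h)+e_1(h,u)\big)+\big(L^ju+e'(h,u)\big)\in E_1\oplus E'.$$

The errors $e_1,e'$ tend to zero in $C^1$ as $\varepsilon\to0$. Since $|L^ju|\le\mu^j|u|$, the second component lies in $\mathcal B'$ for small $\varepsilon$. The image point lies on the given leaf exactly when

$$h=\phi_w^{-1}\Big(\zeta\big(L^ju+e'(h,u)\big)-e_1(h,u)\Big).\tag{10}$$

The right side of (10) is within $(\mu/\lambda)^j\delta+o(1)<2\delta$ of $\phi_w^{-1}(\zeta(0))$, so it lies in $\mathcal B_1$. Its Lipschitz constants are $o(1)$ in $h$ and $(\mu/\lambda)^j\beta+o(1)$ in $u$, uniformly over leaves. As $\mu<\lambda$, the contraction mapping theorem gives a $\beta$-Lipschitz solution $h=\tilde\zeta(u)\in\mathcal B_1$. This proves the claim.

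Iterating the claim, every leaf meets images of $\mathcal B$ under arbitrarily long compositions of the $f_p^\varepsilon$. Being compact, it meets $\Lambda^\varepsilon$. The fibre of $\operatorname{pr}_k$ through each point of $\mathcal B_1$ contains a leaf. Hence $\operatorname{pr}_k\Lambda\supset\operatorname{pr}_k(x^0+\varepsilon\mathcal B_1)$, which has nonempty interior. ∎

### C. The Largest Possible Dimension

**Theorem 4.** *For all $n\ge3$ and $P\ge2$,*

$$\sup\dim_H\Lambda=\sup\overline{\dim}_B\Lambda=\min\{D(P),\,n-1\},$$

*where the suprema are over admissible families of $P$ matrices of size $n$. They are attained if and only if $P>(n-1)^{n-1}$.*

*Proof.* If $P>(n-1)^{n-1}$, Theorem 3 with $k=n-1$ gives a limit set of dimension $n-1$. Suppose that $P\le(n-1)^{n-1}$, so that $D(P)\le n-1$. By Theorem 2, it remains to find families with $\dim_H\Lambda$ arbitrarily close to $D(P)$.

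Put $k=\lceil D(P)\rceil-1\ge1$, so that $P\le(k+1)^{k+1}$ and $n\ge k+2$. Fix a rational $d=k+t\in(k,D(P))$ whose numerator in lowest terms is at least $P$. Such numbers are dense in this interval. In the notation of Section IV-A,

$$0<\mu<\min\{\lambda,\tfrac12\},\qquad P\lambda^k\mu^t=P/g(d)>1,\qquad P\lambda^k\mu\le1.\tag{11}$$

The last inequality follows from $k\lambda+\mu=1$ and the arithmetic-geometric mean inequality. We construct a family with $\dim_H\Lambda>d$.

*Part 1: Counting overlaps.* We take $b_p=h_p+v_p$, with $h_p$ and $v_p$ in the unit balls of $E_1$ and $E_2$, and we take $r_0=3/(1-\lambda)$. For a word of length $N$,

$$f_w(z)=L^Nz+h(w)+v(w),\qquad h(w)=\sum_i\lambda^{i-1}h_{w_i},\qquad v(w)=\sum_i\mu^{i-1}v_{w_i}.$$

Call two words of length $N$ *close* if $|h(w)-h(w')|\le3r_0\lambda^N$. Say that they *collide* if, in addition, $|v(w)-v(w')|\le3r_0\mu^N$. Neither relation is affected by deleting a common prefix. Let $X_N$ and $Y_N$ count the ordered close pairs and colliding pairs, including pairs with $w=w'$.

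Choose the $v_p$ independently and uniformly in the unit ball of $E_2$. If two words of length $j$ have different first letters, the coefficient of $v_{w_1}$ in $v(w)-v(w')$ is at least $1-\mu/(1-\mu)>0$. Conditioning on the other $v_p$ gives

$$\Pr\big(|v(w)-v(w')|\le3r_0\mu^j\big)\le c\mu^j.\tag{12}$$

We choose the $h_p$, independently of the $v_p$, so that

$$\mathbb EX_N\le(P^2\lambda^k)^Ne^{o(N)}.\tag{13}$$

If $k\ge2$, then $\lambda<1/2$, and we take the $h_p$ independent and uniform in the unit ball of $E_1$. As in (12), two words of length $j$ with different first letters are close with probability at most $c\lambda^{kj}$. So $\mathbb EX_N\le P^N+c\sum_{j=1}^NP^{N+j}\lambda^{kj}$, which gives (13) because $P\lambda^k>1$.

If $k=1$, take $h_p=p/P$ in $E_1\cong\mathbb R$. The denominator $b$ of $\lambda$ is at least $P$. By the rational root theorem, $\lambda$ is not a root of a nonzero integer polynomial with coefficients of modulus less than $P$. Hence $|h(w)-h(w')|\ge b^{-N}/P$ for distinct words of length $N$, and Fact 2 applies. Infinite extensions of close words have sums within $5r_0\lambda^N$ of each other. Therefore $X_NP^{-2N}\le\lambda^Ne^{o(N)}$, which is (13).

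Now group the pairs by their longest common prefix. By (11)–(13),

$$\mathbb EY_N\le P^N+c\sum_{j=1}^NP^{N-j}\mu^j\,\mathbb EX_j\le P^Ne^{o(N)}.$$

By Markov's inequality, for each $N$ there are translations with $X_N\le G(P^2\lambda^k)^N$ and $Y_N\le GP^N$, where $1\le G=e^{o(N)}$. Put

$$m=4G(P\lambda^k)^N.$$

At least half of all words are close to at most $m$ words and collide with at most $4G$ words. A greedy selection among them gives a set $\mathcal W$ with $|\mathcal W|\ge P^N/(8G)$, in which distinct words do not collide and each word is close to at most $m$ words.

*Part 2: Passing to the nonlinear maps.* Fix $N$ with $\mu^N<\lambda^N/2$, together with these translations and $\mathcal W$. Put $\rho_1=\lambda^N/2$ and $\rho_2=\mu^N/2$, and define

$$\psi_1(z)=|z^{(1)}|-\tfrac14\lambda^N\big(|z^{(2)}|+|z^{(3)}|\big),\qquad\psi_2(z)=|z^{(1)}|+|z^{(2)}|-|z^{(3)}|.$$

Both functions are $1$-Lipschitz, and $\psi_i(z)\le|z|$. Expanding $\psi_i(L^Nz)-\rho_i\psi_i(z)$ gives a positive coefficient for each of $|z^{(1)}|,|z^{(2)}|,|z^{(3)}|$. This difference is therefore at least $c|z|$.

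By Lemma 4, $f_w^\varepsilon(z)-f_w^\varepsilon(z')$ differs from $L^N(z-z')$ by $o(1)|z-z'|$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, all $w\in\mathcal W$ and all $z,z'\in\mathcal B$,

$$\psi_i\big(f_w^\varepsilon(z)-f_w^\varepsilon(z')\big)\ge\rho_i\,\psi_i(z-z'),\qquad i=1,2.\tag{14}$$

Next let $w,w'\in\mathcal W$ and $\xi=f_w(z)-f_{w'}(z')$. Then $|\xi|\le2r_0$ and $\xi^{(3)}=0$. If the words are not close, then $|\xi^{(1)}|\ge r_0\lambda^N$, so $\psi_1(\xi)\ge r_0\lambda^N/2$. If they are distinct, they do not collide, so $\psi_2(\xi)\ge r_0\mu^N$. With $c_0=r_0\mu^N/3$ and $\varepsilon$ small, we obtain

$$\psi_i\big(f_w^\varepsilon(z)-f_{w'}^\varepsilon(z')\big)\ge c_0\tag{15}$$

for $i=1$ if $w,w'$ are not close, and for $i=2$ if $w\ne w'$. Fix such an $\varepsilon$.

*Part 3: Mass distribution.* A sequence of independent uniform blocks from $\mathcal W$ codes a random point of $\Lambda^\varepsilon$. Let $S$ be a set of diameter at most $r$, and let $j_i$ be the least $j\ge0$ with $c_0\rho_i^j\le r$. Then $j_2\le j_1$, and $j_i=\log r/\log\rho_i+O(1)$ as $r\to0$.

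Suppose that two sequences code points of $S$ and share their first $j$ blocks. Apply (15) to the next blocks, and then apply (14) $j$ times. This shows that the next blocks are equal if $j<j_2$, and close if $j<j_1$. So the sequences coding points of $S$ have at most $m^{j_1-j_2}$ different prefixes of $j_1$ blocks. The mass of $S$ is therefore at most

$$m^{j_1-j_2}|\mathcal W|^{-j_1}\le c\,r^{d_N},\qquad d_N=\frac{\log(|\mathcal W|/m)}{\log(1/\rho_1)}+\frac{\log m}{\log(1/\rho_2)}.$$

Thus $\dim_H\Lambda\ge d_N$ for the family constructed at length $N$. Finally, by (11),

$$\liminf_{N\to\infty}d_N\ge k+\frac{\log(P\lambda^k)}{\log(1/\mu)}>k+t=d.$$

Taking $N$ large completes the proof. ∎

## V. Numerical Values

Solving $g(D)=P$ gives the following values, rounded to two decimals where they are not integers.

| $P$ | 2 | 3 | 4 | 5 | 27 | 256 | 3125 |
|---|---|---|---|---|---|---|---|
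| $D(P)$ | 1.29 | 1.64 | 2 | 2.05 | 3 | 4 | 5 |

The simulation in [1] has six individuals and five topologies. For every admissible family of that size, the limit set has dimension below $2.05$ inside the five-dimensional simplex. In particular, the limiting social powers of any three individuals lie in a set of volume zero. For some admissible family on six individuals to have a limit set with interior points in the simplex, $3126$ topologies are necessary and sufficient.

## VI. Conclusion

For the DeGroot-Friedkin model switching among $P$ strongly connected, non-star topologies, we have determined how much freedom the order of issues can provide. The asymptotic contraction factors sum to at most one along every agenda. As a result, the limit set has dimension less than $D(P)$ for every group size, and $\min\{D(P),n-1\}$ is the exact supremum. Steering $k$ individuals over an open set first becomes possible with $k^k+1$ topologies.

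Some questions are left open. Our extremal families have nearly equal centrality vectors, so their limit sets have small diameter. It would be useful to know how many topologies are needed to cover a prescribed region. Star topologies are excluded here, because their limit sets reach the boundary of the simplex, where our compactness arguments fail. One may also ask whether a sum rule holds when individuals are stubborn.

## References

[1] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "Evolution of social power in social networks with dynamic topology," *IEEE Trans. Autom. Control*, vol. 63, 2018. Numbering follows arXiv:1705.09756, May 2017.

[2] J. R. P. French Jr., "A formal theory of social power," *Psychol. Rev.*, vol. 63, 1956.

[3] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[4] P. Jia, A. MirTabatabaei, N. E. Friedkin, and F. Bullo, "Opinion dynamics and the evolution of social power in influence networks," *SIAM Rev.*, vol. 57, 2015.

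[5] N. E. Friedkin, P. Jia, and F. Bullo, "A theory of the evolution of social power: Natural trajectories of interpersonal influence systems along issue sequences," *Sociol. Sci.*, vol. 3, 2016.

[6] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "On the analysis of the DeGroot-Friedkin model with dynamic relative interaction matrices," arXiv:1703.04901.

[7] G. Chen, X. Duan, N. E. Friedkin, and F. Bullo, "Social power dynamics over switching and stochastic influence networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[8] A. J. Homburg and M. Nassiri, "Robust minimality of iterated function systems with two generators," arXiv:1301.0400.

[9] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] A. Douady and J. Oesterlé, "Dimension de Hausdorff des attracteurs," *C. R. Acad. Sci. Paris*, vol. 290, 1980.

[11] K. J. Falconer, "The Hausdorff dimension of self-affine fractals," *Math. Proc. Cambridge Philos. Soc.*, vol. 103, 1988.

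[12] B. R. Hunt, "Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors," *Nonlinearity*, vol. 9, 1996.

[13] D.-J. Feng and K. Simon, "Dimension estimates for $C^1$ iterated function systems and repellers," Parts I and II, arXiv:2007.15320 and arXiv:2106.14393.

[14] P. Shmerkin, "On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions," *Ann. of Math.*, vol. 189, 2019, Theorem 6.6. See also arXiv:1907.07121, Theorem 3.1.

[15] C. Bonatti and L. J. Díaz, "Persistent nonhyperbolic transitive diffeomorphisms," *Ann. of Math.*, vol. 143, 1996.

[16] P. Berger, S. Crovisier, and E. Pujals, "Iterated functions systems, blenders and parablenders," arXiv:1603.01241.

[17] S. Glasner, "Almost periodic sets and measures on the torus," *Israel J. Math.*, vol. 32, 1979.

[18] N. Alon and Y. Peres, "Uniform dilations," *Geom. Funct. Anal.*, vol. 2, 1992.

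[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[20] J. E. Hutchinson, "Fractals and self-similarity," *Indiana Univ. Math. J.*, vol. 30, 1981.

[21] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley, 2003.

[22] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.
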